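\documentclass[onecolumn]{article}
\usepackage{dsfont,amsmath,amssymb,enumerate,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{{\it Proof :~}}{\hfill$\blacksquare$\\}

\def\Tmin{T_{\rm min}}
\def\Tmax{T_{\rm max}}
\def\one{\mathds{1}}
\def\I{\mathcal{I}}
\def\M{\mathcal{M}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The exact domain of validity of the zero-delay test for the stability and $L_1/\ell_1$ performance of linear positive impulsive systems with a constant delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Briat has shown that the dwell-time linear program of the zero-delay system certifies the stability and the $L_1/\ell_1$-gain of a positive impulsive system with a constant delay, provided that the impulse times repeat with the delay as a period. We determine how far this assumption can be relaxed. Under a range or a minimum dwell-time constraint, we characterize the impulse sequences and delays for which the test is valid for every system, both for the gain and for uniform exponential stability. For time-invariant flows, the gain bound is valid if and only if certain \emph{effective dwell-times} are admissible. Under a minimum dwell-time, this allows arbitrary losses of impulses. For timer-dependent flows, periodicity is necessary for the gain bound but not for stability, which is governed, uniformly in the delay, by a last-passage constant of the impulse sequence. As a consequence, along a Sturmian sequence every system that passes the test is stable for a relatively dense set of delays. On the other hand, if the power spectrum of the timer has a continuous part, then some scalar system passes the test and has unbounded solutions for a set of delays of density one. All the counterexamples have one or two states.
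\end{abstract}

\section{Introduction}

A linear time-invariant positive system with a constant delay has the same stability properties and the same $L_1$-gain as the system in which the delay is set to zero; see e.g. \cite{Haddad,BriatIO}. Without delays, positive impulsive systems can be analyzed by linear programs whose variables depend on a timer, that is, on the time elapsed since the last impulse \cite{BriatDT,BriatInf}.

These two theories were brought together by Briat in \cite{Briat}, with the design of interval observers in view. The delay is handled there by $D$-scalings. With timer-dependent scalings, the conditions become those of the zero-delay system, and we call them the \emph{zero-delay test}. These scalings must commute with the delay, so the test is only established for impulse times that repeat with the delay $h$ as a period. We call such sequences \emph{resonant}. For all other sequences, \cite{Briat} resorts to constant scalings, which can be more conservative by an arbitrarily large factor (Section \ref{sec:ex1}).

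Later works give sufficient conditions based on Lyapunov--Krasovskii functionals for impulsive positive systems \cite{ZhuLi}, periodic positive systems \cite{ZhuLam} and general impulsive delay systems \cite{Zhang}. Delays that are multiples of the period also appear as an assumption for impulsive population models; see the discussion in \cite{Faria}. To the best of our knowledge, it has not been determined whether resonance is needed by the zero-delay test or only by its proof.

The objective of this paper is to answer this question. We fix the impulse times and the delay, and we ask whether \emph{every} system that passes the test satisfies its conclusion. The necessary and sufficient conditions are the following.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Flow & Gain bound & Uniform exponential stability\\
\hline
time-invariant & effective dwell-times are admissible & their violations have zero mean\\
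& (Theorem \ref{th:gain}) & (Theorem \ref{th:stab})\\
\hline
timer-dependent & resonance & the timer is $h$-periodic in the mean\\
& (Corollary \ref{cor:fixed}) & (Corollary \ref{cor:fixed})\\
\hline
\end{tabular}
\end{center}

The first part of the paper deals with time-invariant flows. We expand the solution by iterating the variation of constants formula and we give each term its own timer, which is frozen while the term is in the delay line. Scalings that depend on these timers commute with the delay for every impulse sequence.

The second part deals with timer-dependent flows. Its main result, Theorem \ref{th:main}, is uniform in the delay. A single number $P(h)$, which does not involve the system, has two properties. Each system that passes the test is stable when $P(h)$ is below a threshold of its own. Conversely, for each threshold there is one scalar system that passes the test and loses uniform stability whenever $P(h)$ exceeds it. The third part applies this result to quasi-periodic sequences and to sequences with a continuous spectral component.

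Several ingredients come from elsewhere. The removal of impulses by a scalar change of variables is classical \cite{Yan}. The arrangement of a delayed trajectory in rows of length $h$ is the space-time representation studied in \cite{Giacomelli}, and our paths are those of semi-discrete last-passage percolation \cite{OY}. The link between mean almost periods and pure point spectra is a central theme in the theory of quasicrystals \cite{BaakeMoody,Gouere}.\\

\noindent\textbf{Notations.} Inequalities between vectors are componentwise, $\one$ is the vector of ones, $|x|$ is the 1-norm and $\|A\|$ is the induced norm. We write $\|x_t\|:=\sup_{u\in[t-h,t]}|x(u)|$. The Lebesgue measure of a set $Q$ is $|Q|$, and $\|\alpha\|_{\mathbb Z}:=\dist(\alpha,\mathbb Z)$.\\

\noindent\textbf{Outline.} Section \ref{sec:prel} introduces the systems and the test. Time-invariant and timer-dependent flows are treated in Section \ref{sec:TI} and Section \ref{sec:TD}, respectively. Section \ref{sec:aper} is devoted to aperiodic sequences. Each of these three sections ends with an example.

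\section{Preliminaries}\label{sec:prel}

Let $\Tmin>0$. In the \emph{range dwell-time case} we set $\I:=[\Tmin,\Tmax]$ and $T_*:=\Tmax<\infty$. In the \emph{minimum dwell-time case} we set $\I:=[\Tmin,\infty)$, $\Tmax:=\infty$ and $T_*:=\Tmin$. Unless stated otherwise, the results cover both cases.

Throughout, the impulse times $\Lambda=\{t_k\}_{k\ge0}$ satisfy $t_0=0$ and $T_k:=t_{k+1}-t_k\in\I$. The timer is $\nu(t):=\min\{t-t_k,T_*\}$ for $t\in(t_k,t_{k+1}]$. For a delay $h>0$, we consider the system
\begin{equation}\label{eq:sys}
\begin{array}{rcl}
\dot x(t)&=&A(\nu(t))x(t)+G(\nu(t))x(t-h)+E_c(\nu(t))w_c(t),\quad t\notin\Lambda,\\
z_c(t)&=&C_cx(t)+H_cx(t-h)+F_cw_c(t),\\
x(t_k^+)&=&Jx(t_k)+E_dw_d(k),\\
z_d(k)&=&C_dx(t_k)+F_dw_d(k),\quad k\ge0,
\end{array}
\end{equation}
with left-continuous state $x(t)\in\mathbb R^n$. The functions $A,G,E_c$ are continuous on $[0,T_*]$, the matrix $A(\tau)$ is Metzler and all the other matrices are nonnegative. The flow is \emph{time-invariant} if $A,G,E_c$ are constant. Unlike \cite{Briat}, we count $t_0$ as an impulse time. For a zero initial function, the setting of \cite{Briat} is recovered by taking $w_d(0)=0$.

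\begin{definition}
Let $\Lambda$ and $h$ be given. The system \eqref{eq:sys} is \emph{uniformly exponentially stable} (UES) if there are $M,\lambda>0$ such that $|x(t)|\le Me^{-\lambda(t-s)}\|x_s\|$ for all $t\ge s\ge0$ and every unforced solution started at time $s$ from a bounded measurable initial function. Its \emph{gain} is the smallest $\gamma\in[0,\infty]$ such that
$$\|z_c\|_{L_1}+\|z_d\|_{\ell_1}\le\gamma\left(\|w_c\|_{L_1}+\|w_d\|_{\ell_1}\right)$$
for all solutions started at time $0$ from the zero initial function.
\end{definition}

By positivity, it is enough to consider nonnegative initial functions and inputs, and we always do so.

\begin{definition}[Zero-delay test \cite{Briat}]
The system \eqref{eq:sys} \emph{passes the test at level $\gamma$} if there are a $C^1$ function $\zeta:[0,T_*]\to\mathbb R^n_{>0}$ and $\epsilon>0$ such that
\begin{subequations}\label{eq:test}
\begin{align}
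\dot\zeta(\tau)^T+\zeta(\tau)^T(A(\tau)+G(\tau))+\one^T(C_c+H_c)&\le0,\label{eq:ta}\\
\zeta(\tau)^TE_c(\tau)+\one^TF_c&\le\gamma\one^T,\label{eq:tb}\\
\zeta(0)^TJ-\zeta(\theta)^T+\one^TC_d&\le-\epsilon\one^T,\label{eq:tc}\\
\zeta(0)^TE_d+\one^TF_d&\le\gamma\one^T\label{eq:td}
\end{align}
for all $\tau\in[0,T_*]$ and $\theta\in[\Tmin,T_*]$ and, in the minimum dwell-time case,
\begin{equation}\label{eq:te}
\zeta(T_*)^T(A(T_*)+G(T_*))+\one^T(C_c+H_c)\le-\epsilon\one^T.
\end{equation}
\end{subequations}
The system is \emph{certified} if it passes the test at some level.
\end{definition}

The test depends on $\I$, but not on $\Lambda$ or $h$. The pair $(\Lambda,h)$ is \emph{resonant} if $\Lambda\cap[h,\infty)=\Lambda+h$, that is, if for some $q$ we have $h=t_q$ and $T_{k+q}=T_k$ for all $k$. The corollaries in \cite[Sections 4.3 and 4.4]{Briat} state that, for resonant pairs, the test implies asymptotic stability and a gain of at most $\gamma$.

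All functions of $\tau$ are extended as constants beyond $T_*$. Then \eqref{eq:ta} holds for almost all $\tau<\Tmax$ and \eqref{eq:tc} holds for all $\theta\in\I$.

\begin{lemma}\label{lem:xi}
For a certified system there are $\beta,g>0$ and a Lipschitz function $\xi>0$, constant beyond $T_*$, such that
\begin{equation}\label{eq:xi}
\dot\xi^T+\xi^T(A+G)\le-\beta\xi^T\ \textrm{ a.e. on }(0,\Tmax),\qquad \xi(0)^TJ\le\xi(\theta)^T\ \textrm{ for }\theta\in\I,
\end{equation}
and $\xi(\tau')^TG(\tau')\le g\,\xi(\tau)^T$ for all $\tau,\tau'\ge0$.
\end{lemma}
\begin{proof}
Take $\xi(\tau)=e^{-\beta\min\{\tau,T_*\}}\zeta(\tau)$ with $\beta$ small, and use the strictness of \eqref{eq:tc} and \eqref{eq:te}. The constant $g$ exists by compactness.
\end{proof}

\begin{remark}
The systems in \cite{Briat} may also contain terms $G_dx(t_{k-r})$ and $H_dx(t_{k-r})$, with $J+G_d$ and $C_d+H_d$ in \eqref{eq:tc}. In the range dwell-time case they reduce to \eqref{eq:sys}. Store $x(t_{k-i})$, $i=1,\ldots,r$, in additional states that are constant during the flow, and give them the weights $\zeta(0)^TG_d+\one^TH_d+\frac{r+1-i}{r+1}\epsilon\one^T$. The augmented system passes the test at the same level. We do not treat these terms in the minimum dwell-time case.
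\end{remark}

The following objects describe how a signal travels through the system.

\begin{definition}
A \emph{path with $m\ge0$ passes} is a sequence $\pi$ of intervals $[a_0,b_0],\ldots,[a_m,b_m]$, called its \emph{rows}, with $0\le a_i\le b_i$ and $a_{i+1}=b_i+h$. It starts at $a_0$ and ends at $b_m$. Its \emph{flow time} is $|\pi|:=\sum_i(b_i-a_i)=b_m-a_0-mh$ and its \emph{length} is $\ell(\pi):=|\pi|+m$.
\end{definition}

\section{Systems with time-invariant flows}\label{sec:TI}

A signal misses the impulses that occur while it is in the delay line. We show in this section that the validity of the test depends on the flow time between the impulses that the signal does meet.

\subsection{Effective dwell-times}

Let $v_0(k,\cdot)$ be the indicator function of $(t_k,t_{k+1}]$. For $m\ge1$, set $v_m(k,t):=0$ for $t\le0$ and
\begin{equation}\label{eq:v}
v_m(k,t):=\int_{t_{j-1}}^tv_{m-1}(k,u-h)\,du,\qquad t\in(t_{j-1},t_j].
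\end{equation}
This is the volume, in the coordinates $b_0,\ldots,b_{m-1}$, of the set of paths from $t_k$ to $t$ with $m$ passes whose rows contain no impulse time in their interior. These paths have the flow time
$$\tau_{k,m}(t):=t-t_k-mh.$$
If $v_m(k,t)>0$, then $0<\tau_{k,m}(t)\le(m+1)\Tmax$ and $v_m(k,t)\le\tau_{k,m}(t)^m/m!$.

\begin{definition}
The set of \emph{effective dwell-times} and the \emph{violations} are
$$\Theta_h:=\{\tau_{k,m}(t_j):\ m\ge1,\ v_m(k,t_j)>0\},\qquad r_m(k):=\sum_jv_m(k,t_j)\dist(\tau_{k,m}(t_j),\I).$$
\end{definition}

Every nonzero term of $r_m(k)$ satisfies $0<\tau_{k,m}(t_j)\le(m+1)T_*$. For fixed $m$, the number of these terms and both of their factors are therefore bounded uniformly in $k$.

Consider now a nonnegative solution of a system with a time-invariant flow, started at time $s$. Let $f(t):=E_cw_c(t)+Gx(t-h)$ for $t\le s+h$ and $f(t):=E_cw_c(t)$ afterwards. For each $k$ with $t_{k+1}>s$, put $s_k:=\max\{s,t_k\}$. Let $x^{k,0}$ solve $\dot x^{k,0}=Ax^{k,0}+f$ on $(s_k,t_{k+1}]$ from the value $x(s_k^+)$, and vanish elsewhere. For $m\ge1$, let $x^{k,m}(t):=0$ for $t\le0$ and
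$$x^{k,m}(t):=\int_{t_{j-1}}^te^{A(t-u)}Gx^{k,m-1}(u-h)\,du,\qquad t\in(t_{j-1},t_j].$$
These functions are nonnegative and $x^{k,m}(t)=0$ for $t\le s_k+mh$. In particular, the sums below are locally finite.

\begin{lemma}\label{lem:dec}
We have $x=\sum_{k,m}x^{k,m}$ on $(s,\infty)$ and, for $t\in(t_{j-1},t_j]$ with $t>s$,
\begin{equation}\label{eq:piece}
|x^{k,m}(t)|\le\|G\|^me^{\|A\|(t-s)}v_m(k,t_j)\sup_{u\in(s,t]}|x(u)|.
\end{equation}
Given a Lipschitz function $\zeta>0$ and a vector $b\ge0$, let $\mu^T:=\zeta^TG+b^T$ and
$$V(t):=\sum_{k,m}\left[\zeta(\tau_{k,m}(t))^Tx^{k,m}(t)+\int_{t-h}^t\mu(\tau_{k,m}(u))^Tx^{k,m}(u)\,du\right].$$
Then, for almost all $t\in(t_{j-1},t_j)$ with $t>s$, and for $t_j>s$,
\begin{align}
\dot V(t)&=\sum_{k,m}\left[\dot\zeta^T+\zeta^T(A+G)+b^T\right](\tau_{k,m}(t))\,x^{k,m}(t)-b^T\sum_{k,m}x^{k,m}(t-h)+\zeta(t-t_{j-1})^Tf(t),\label{eq:Vflow}\\
V(t_j^+)-V(t_j)&=\sum_{k,m}\left[\zeta(0)^TJ-\zeta(\tau_{k,m}(t_j))^T\right]x^{k,m}(t_j)+\zeta(0)^TE_dw_d(j).\label{eq:Vjump}
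\end{align}
\end{lemma}
\begin{proof}
The sum $X:=\sum x^{k,m}$ vanishes up to time $s$, solves $\dot X=AX+GX(\cdot-h)+f$ between impulses, and satisfies $X(s_k^+)=x(s_k^+)$. The function equal to $x$ after $s$ and to $0$ up to $s$ has the same properties, so the two coincide. An induction on $m$, starting from $x^{k,0}\le x$, gives \eqref{eq:piece} with $v_m(k,t)$ in place of $v_m(k,t_j)$, and $v_m(k,t)\le v_m(k,t_j)$ by \eqref{eq:v}.

To get \eqref{eq:Vflow}, differentiate $V$ and use $\tau_{k,m+1}(t)=\tau_{k,m}(t-h)$. The delayed term in the derivative of $x^{k,m+1}$ and the lower limit of the integral of $x^{k,m}$ then add up to $-b^Tx^{k,m}(t-h)$. Finally, $x^{j,0}$ is the only nonzero term at time $t_j^+$, which gives \eqref{eq:Vjump}.
\end{proof}

\subsection{Performance}

\begin{theorem}[Gain]\label{th:gain}
Let $\Lambda$ and $h$ be given. The following statements are equivalent:
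\begin{enumerate}[(a)]
\item For every $\gamma$, every system with a time-invariant flow that passes the test at level $\gamma$ has a gain of at most $\gamma$.
\item $\Theta_h\subset\I$.
\end{enumerate}
If (b) fails, then there are scalar systems with time-invariant flows that pass the test at level $1$ and have an arbitrarily large gain.
\end{theorem}
\begin{proof}
Assume (b). Apply Lemma \ref{lem:dec} with $s=0$, the zero initial function, the function $\zeta$ of the test and $b^T=\one^TH_c$. If $x^{k,m}(t)\ne0$ for some $t\in(t_{j-1},t_j]$, then $v_m(k,t_j)>0$ by \eqref{eq:piece}. Hence $\tau_{k,m}(t_j)\in\I$ and $0<\tau_{k,m}(t)\le\Tmax$. The inequalities \eqref{eq:test} thus apply to every nonzero term of \eqref{eq:Vflow} and \eqref{eq:Vjump}, and yield
$$\dot V\le\gamma|w_c|-|z_c|,\qquad V(t_j^+)-V(t_j)\le\gamma|w_d(j)|-|z_d(j)|.$$
The second inequality also holds for $j=0$, by \eqref{eq:td}. Since $V(0)=0$ and $V\ge0$, statement (a) follows.

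Assume now that $\theta:=\tau_{k,m}(t_j)\notin\I$ and $v_m(k,t_j)>0$. Let $T^\circ$ be the point of $\I$ closest to $\theta$ and let $\kappa$ have the sign of $\theta-T^\circ$. Consider
\begin{equation}\label{eq:probe}
\dot x(t)=(\kappa-1)x(t)+x(t-h),\qquad x(t_i^+)=w_d(i),\qquad z_d(i)=\tfrac12e^{-\kappa T^\circ}x(t_i).
\end{equation}
This system passes the test at level $1$ with $\zeta(\tau)=e^{-\kappa\tau}$. Indeed, the minimum of $\zeta$ on $[\Tmin,T_*]$ is attained at $T^\circ$, and $\kappa<0$ in the minimum dwell-time case. A unit input at $t_k$ gives $x(t_j)\ge x^{k,m}(t_j)=e^{(\kappa-1)\theta}v_m(k,t_j)$. Therefore
\begin{equation}\label{eq:amp}
\tfrac12e^{-\kappa T^\circ}x(t_j)\ge\tfrac12e^{-\theta}v_m(k,t_j)\,e^{|\kappa|\dist(\theta,\I)},
\end{equation}
which is unbounded as $|\kappa|\to\infty$.
\end{proof}

\subsection{Stability}

\begin{theorem}[Stability]\label{th:stab}
Let $\Lambda$ and $h$ be given. The following statements are equivalent:
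\begin{enumerate}[(a)]
\item Every certified system with a time-invariant flow is UES.
\item Every certified system with a time-invariant flow and $n=2$ is UES.
\item For every $m\ge1$, $\displaystyle\lim_{L\to\infty}\ \sup_{s\ge0}\ \frac1L\sum_{t_k\in[s,s+L]}r_m(k)=0$.
\end{enumerate}
In particular, they all hold if $\Theta_h\subset\I$.
\end{theorem}
\begin{proof}
Clearly, (a) implies (b).

\emph{(c) implies (a).} Take $\xi,\beta,g$ from Lemma \ref{lem:xi} and $\lambda>0$ such that $\lambda+(e^{\lambda h}-1)g\le\beta$. If $x$ is an unforced solution started at $s$, then $y(t):=e^{\lambda(t-s)}x(t)$ solves the system with the matrices $A+\lambda I$, $e^{\lambda h}G$ and $J$. For these matrices, \eqref{eq:xi} holds with $\beta=0$. We apply Lemma \ref{lem:dec} to $y$ with $\zeta=\xi$ and $b=0$.

Let $L>h+T_*$. Below, $C$ denotes constants that do not depend on $s$ or $L$, and $C_L$ denotes constants that do not depend on $s$. By Gronwall's inequality, $|y|\le C_L\|x_s\|$ on $[s,s+L]$.

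The value $V(s^+)$ and the term with $f$ contribute at most $C\|x_s\|$ to $V$. Any other positive term in \eqref{eq:Vflow} or \eqref{eq:Vjump} comes from a triple $(k,m,j)$ with $m\ge1$ and $\theta:=\tau_{k,m}(t_j)\notin\I$. At $t_j$, this term is at most $C\dist(\theta,\I)|y^{k,m}(t_j)|$, because $\xi$ is Lipschitz. On $(t_{j-1},t_j)$, it is at most $C|y^{k,m}(t)|$, and it can be positive only while $\tau_{k,m}(t)>\Tmax$, which lasts at most $\dist(\theta,\I)$. By \eqref{eq:piece}, the pair $(k,m)$ therefore contributes at most $C_Lr_m(k)\|x_s\|$ up to time $s+L$.

Only pairs with $m\le L/h$ and $t_k\le s+L$ are involved. Moreover, $t_k<s-T_*$ is possible only in the minimum dwell-time case. In that situation $\tau_{k,m}>s-t_k>\Tmin$ wherever $y^{k,m}\ne0$, so the pair does not contribute. Since $|y|\le CV$, we obtain
$$\|x_{s+L}\|\le\left(Ce^{-\lambda L}+C_LR(s)\right)\|x_s\|,\qquad R(s):=\sum_{1\le m\le L/h}\ \sum_{t_k\in[s-T_*,s+L]}r_m(k).$$
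Fix $L$ such that $Ce^{-\lambda L}\le1/2$. Then
$$\|x_{s+NL}\|\le2^{-N}\exp\Big(2C_L\sum_{i=0}^{N-1}R(s+iL)\Big)\|x_s\|.$$
By (c), the sum is $o(N)$ uniformly in $s$, and the system is UES.

\emph{(b) implies (c).} Assume that (c) fails for some $m$. Recall that the number of terms in $r_m(k)$ and their factors are bounded. Hence there are $\eta,\rho>0$ and intervals of arbitrarily large length $L$ that contain at least $\rho L$ times $t_k$ for which some $j=j(k)$ satisfies
$$v_m(k,t_j)\ge\eta\quad\textrm{and}\quad\dist(\tau_{k,m}(t_j),\I)\ge\eta.$$
Here $t_j-t_k\le mh+(m+1)T_*$. After reducing $\rho$, we may therefore assume that the intervals $[t_k,t_{j(k)}]$ are disjoint and that all the values $\tau_{k,m}(t_j)$ lie on the same side of $\I$. With $T^\circ$ and $\kappa$ as in \eqref{eq:probe}, consider
$$A=\begin{bmatrix}-1&0\\0&\kappa-1\end{bmatrix},\qquad G=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad J=\begin{bmatrix}1/4&e^{-\kappa T^\circ}/2\\1/4&0\end{bmatrix}.$$
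This system is certified by $\zeta(\tau)=(1,e^{-\kappa\tau})^T$. Nonnegative solutions satisfy $x_1(t')\ge\frac14e^{-c_1(t'-t)}x_1(t)$ for $t'\ge t$, where $c_1:=1+\log(4)/\Tmin$. For each selected $k$, the computation leading to \eqref{eq:amp} gives
$$x_1(t_{j(k)}^+)\ge\tfrac18\eta\,e^{-(m+1)T_*}e^{|\kappa|\eta}x_1(t_k).$$
For $|\kappa|$ large, these $\rho L$ factors outweigh the decay in between, so that $x_1$ is amplified exponentially in $L$. The system is not UES.
\end{proof}

\subsection{The minimum dwell-time case}

In this case the condition on the effective dwell-times is arithmetic.

\begin{corollary}\label{cor:min}
Let $\I=[\Tmin,\infty)$. Then $\Theta_h\subset\I$ if and only if
\begin{equation}\label{eq:arith}
t_j-t_k-mh\notin(0,\Tmin)\quad\textrm{for all }j,k\ge0\textrm{ and }m\ge1.
\end{equation}
In particular, the following statements hold for time-invariant flows.
\begin{enumerate}[(a)]
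\item If $(\Lambda_0,h)$ is resonant and $\Lambda$ is any infinite subset of $\Lambda_0$ containing $0$, then the test at level $\gamma$ implies UES and a gain of at most $\gamma$.
\item If $t_k=kT$, then the same conclusion holds when $h/T$ is a rational number whose reduced denominator is at most $T/\Tmin$. For every other delay, some certified system with two states is not UES.
\end{enumerate}
\end{corollary}
\begin{proof}
Effective dwell-times are positive, so \eqref{eq:arith} is sufficient. If it fails, choose $\theta=t_j-t_k-mh\in(0,\Tmin)$ with $m\ge1$ minimal. The interval $t_k+ih+(0,\theta)$ contains no impulse time. For $i\in\{0,m\}$ this follows from the dwell-time constraint, and for $0<i<m$ from the minimality of $m$. These intervals contain the interiors of the rows of every path from $t_k$ to $t_j$ with $m$ passes. Thus $v_m(k,t_j)=\theta^m/m!$ and $\theta\in\Theta_h$.

In (a), both $t_j$ and $t_k+mh$ belong to $\Lambda_0$, which gives \eqref{eq:arith}. In (b), the numbers $t_j-t_k-mh$ form the set $(T/q)\mathbb Z$ if $h/T$ has the reduced denominator $q$, and a dense set if $h/T$ is irrational. When \eqref{eq:arith} fails, some $r_m(k)$ is positive. It does not depend on $k$, so Theorem \ref{th:stab} applies.
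\end{proof}

\subsection{Example}\label{sec:ex1}

Let $\I=[1,\infty)$, $a>2$, $g>0$, and consider
$$\dot x(t)=-ax(t)+gx(t-h),\qquad x(t_k^+)=e^{a-2}x(t_k).$$
This system is certified by $\zeta(\tau)=e^{(a-g)\tau}$ when $g<2$. By Corollary \ref{cor:min}, it is then UES for every integer delay and every sequence of integer impulse times. The bound is tight, since for $g=2$ and $t_k=k$ the function $e^{(2-a)\nu(t)}$ is a periodic solution.

For non-resonant sequences, \cite[Section 4.4]{Briat} requires a constant scaling $\mu$ such that
$$\dot\zeta\le a\zeta-\mu,\qquad g\zeta\le\mu,\qquad e^{a-2}\zeta(0)<\zeta(1).$$
If $\mu\ge a\zeta(0)$, then the first inequality gives $\zeta(1)\le\zeta(0)$, which contradicts the third. Hence $ge^{a-2}\zeta(0)<\mu<a\zeta(0)$, that is, $g<ae^{2-a}$. For $a=10$, constant scalings need $g<0.0034$, whereas the exact bound for integer delays and impulse times is $2$.

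\section{Systems with timer-dependent flows}\label{sec:TD}

When the matrices depend on the timer, a signal that enters the delay line at time $t$ leaves it under the dynamics given by $\nu(t+h)$. The relevant quantity is now the mismatch
$$d_h(t):=|\nu(t+h)-\nu(t)|\in[0,T_*].$$

\subsection{The last-passage constant}

\begin{definition}
The mismatch collected by a path is $\M(\pi):=\sum_{i=0}^m\min\big\{1,\int_{a_i}^{b_i}d_h\big\}$. The \emph{last-passage constant} and the \emph{mean mismatch} of $(\Lambda,h)$ are
$$P(h):=\inf\Big\{\delta>0:\ \sup_\pi\big(\M(\pi)-\delta\ell(\pi)\big)<\infty\Big\},\qquad W(h):=\lim_{L\to\infty}\ \sup_{s\ge0}\ \frac1L\int_s^{s+L}d_h.$$
\end{definition}
The limit exists by subadditivity.

\begin{lemma}\label{lem:PW}
We have $W(h)/(1+T_*)\le P(h)\le\max\{1,h\}\,W(h)$.
\end{lemma}
\begin{proof}
The rows of $\pi$ are disjoint subsets of an interval of length $|\pi|+mh\le\max\{1,h\}\ell(\pi)$. This gives the upper bound. For the lower bound, consider the paths with $N$ rows of length $l:=1/T_*$. They satisfy $\M(\pi)=\sum_i\int_{a_i}^{b_i}d_h$ and $\ell(\pi)\le N(1+l)$. The average of $\M(\pi)$ over $a_0\in[s,s+h+l]$ is
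$$\frac l{h+l}\int_s^{s+N(h+l)}d_h+O(1).$$
Its supremum over $s$ is $NlW(h)+o(N)$, so that $P(h)\ge lW(h)/(1+l)$.
\end{proof}

For $0<\eta\le\min\{1,\Tmin/8\}$, call $u\ge0$ an \emph{$\eta$-defect} if one of the times $u$, $u+h$ belongs to $\Lambda$ and the other is at a distance larger than $\eta$ from $\Lambda$. Let $\chi(t):=1$ if $t>T_*$ and $[t-T_*,t]$ contains an $\eta$-defect, and $\chi(t):=0$ otherwise. Put $c:=\max\{1,T_*\}$ and $C_0:=1+4T_*+2T_*/\Tmin$.

\begin{lemma}\label{lem:def}
For $T_*\le a\le b$ we have $\int_a^bd_h\le C_0\eta(b-a+1)+c\int_a^b\chi$. Consequently, every path satisfies
\begin{equation}\label{eq:def}
\M(\pi)\le C_0\eta(\ell(\pi)+1)+T_*^2+c\sum_i\min\Big\{1,\int_{a_i}^{b_i}\chi\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $t>T_*$ satisfy $\chi(t)=0$ and $\dist(t,\Lambda)>\eta$. We show that $d_h(t)\le\eta$.

If $\nu(t)<T_*$, then $u:=t-\nu(t)\in\Lambda$ is not a defect. Some point of $\Lambda-h$ is thus within $\eta$ of $u$, and it precedes $t$. Hence $\nu(t+h)\le\nu(t)+\eta$. If $\nu(t+h)<T_*$, then $u':=t-\nu(t+h)\in\Lambda-h$ is not a defect. Some point of $\Lambda$ is within $\eta$ of $u'$, and it precedes $t$ because $\dist(t,\Lambda)>\eta$. Hence $\nu(t)\le\nu(t+h)+\eta$. Each of the two inequalities is trivial when the timer on its right-hand side equals $T_*$.

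The times of $[a,b]$ that are within $\eta$ of $\Lambda$ have measure at most $2\eta((b-a)/\Tmin+2)$, and the first claim follows. Summing it over the rows gives \eqref{eq:def}, where $T_*^2$ accounts for $[0,T_*]$.
\end{proof}

\subsection{Stability, uniformly in the delay}

\begin{theorem}\label{th:main}
The following statements hold.
\begin{enumerate}[(a)]
\item For every certified system there is $\delta>0$ such that the system is UES for all pairs $(\Lambda,h)$ with $P(h)<\delta$.
\item For every $\delta>0$ there is a certified scalar system, depending only on $\delta$ and $\I$, that is not UES for any pair $(\Lambda,h)$ with $P(h)>\delta$. Moreover, if $\limsup_{L\to\infty}\frac1L\int_0^Ld_h>\delta$, then its solution started at time $0$ from the initial function $1$ is unbounded.
\end{enumerate}
\end{theorem}

\noindent{\it Proof of (a) :} We construct a scalar weight that absorbs the failure of the scaling to commute with the delay.

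\emph{Constants.} Take $\xi,\beta,g$ from Lemma \ref{lem:xi} and let $\mu^T:=\xi^TG$. By uniform continuity, there is $K>0$ such that
\begin{equation}\label{eq:mod}
\mu(\tau')\le\mu(\tau)+\left(\beta/2+K|\tau'-\tau|\right)\xi(\tau),\qquad\tau,\tau'\in[0,T_*].
\end{equation}
Choose first $\sigma>0$ and then $B>0$ such that
\begin{equation}\label{eq:const}
3\sigma+(e^{3\sigma}-1)g+e^{3\sigma}\beta/2\le\beta,\qquad Ke^{3\sigma}\left(\frac1B+\frac{T_*e^{-B}}\sigma\right)\le e^\sigma-1.
\end{equation}
The threshold $\delta:=\sigma/B$ does not depend on $\Lambda$ or $h$. Assume that $P(h)<\delta$.

\emph{The weight.} Let $\Phi(t)$ be the supremum of $\exp(B\M(\pi)-\sigma\ell(\pi))$ over the paths that start at $t$. Then $\Phi\ge1$, and $\Phi$ is bounded because $P(h)<\delta$. Extending the first row backwards shows that $e^{-\sigma t}\Phi(t)$ is nonincreasing. Adding $[t,u]$ as a new first row shows that
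\begin{equation}\label{eq:bell}
\Phi(u+h)\le\exp\Big(\sigma+\sigma(u-t)-B\min\Big\{1,\int_t^ud_h\Big\}\Big)\Phi(t),\qquad u\ge t.
\end{equation}
Define
$$\Psi(t):=\Phi(t)+Ke^{2\sigma}\int_t^\infty e^{-2\sigma(u-t)}d_h(u)\Phi(u+h)\,du.$$
By \eqref{eq:bell}, the integral is at most
$$e^\sigma\Phi(t)\int_t^\infty d_h(u)\left(e^{-B\int_t^ud_h}+e^{-B}e^{-\sigma(u-t)}\right)du\le e^\sigma\Phi(t)\left(\frac1B+\frac{T_*e^{-B}}\sigma\right).$$
Hence $\Phi\le\Psi\le e^\sigma\Phi$ by \eqref{eq:const}. Let $\lambda:=\sigma/\max\{1,h\}$ and $\psi(t):=e^{\lambda t}\Psi(t)$. Then $\psi(t+h)\le e^{2\sigma}e^{\lambda t}\Phi(t+h)$. Combining this with \eqref{eq:bell} for $u=t$, and with the derivative of $\Psi$, gives
\begin{equation}\label{eq:psi}
\psi(t+h)\le e^{3\sigma}\psi(t),\qquad\dot\psi(t)\le3\sigma\psi(t)-Kd_h(t)\psi(t+h).
\end{equation}
The function $\psi$ is locally of bounded variation and can only jump downwards. The second inequality, like the one for $\dot V$ below, holds in the sense of measures.

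\emph{The functional.} For an unforced nonnegative solution started at $s$, let
$$V(t):=\psi(t)\xi(\nu(t))^Tx(t)+\int_{t-h}^t\psi(u+h)\mu(\nu(u+h))^Tx(u)\,du,\qquad t>s.$$
By \eqref{eq:xi}, $V$ does not increase at impulses. Between impulses the terms in $x(t-h)$ cancel. With $\xi$ and $\mu$ evaluated at $\nu(t)$ unless indicated otherwise, \eqref{eq:xi}, \eqref{eq:psi} and \eqref{eq:mod} give
\begin{align*}
\dot V&\le\psi(t)\left[(3\sigma-\beta)\xi-\mu\right]^Tx(t)+\psi(t+h)\left[\mu(\nu(t+h))-Kd_h(t)\xi\right]^Tx(t)\\
&\le\psi(t)\left[(3\sigma-\beta)\xi-\mu+e^{3\sigma}\left(\mu+\tfrac\beta2\xi\right)\right]^Tx(t).
\end{align*}
This is nonpositive by \eqref{eq:const} and $\mu\le g\xi$. Therefore $V(t)\le V(s^+)$. Since $\Psi$ and $\xi$ are bounded above and away from zero, we get $|x(t)|\le Me^{-\lambda(t-s)}\|x_s\|$ with $M$ independent of $s$.\hfill$\blacksquare$\\

\noindent{\it Proof of (b) :} We construct a system that amplifies a signal whenever it enters the delay line at a defect.

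\emph{The system.} Fix $\eta\le\min\{1,\Tmin/8\}$ such that $(C_0+8c)\eta\le\delta/2$, and put $R:=T_*+\eta$. For $\kappa>1$, let $p$ be a positive $C^1$ function with $p=\kappa$ on $[0,\eta/4]$, $p=1/\kappa$ on $[\eta/2,3\eta/4]$ and $p=1$ on $[\eta,\infty)$. Consider
\begin{equation}\label{eq:scalar}
\dot x(t)=\left(\frac{\dot p(\nu(t))}{p(\nu(t))}-2\right)x(t)+x(t-h),\qquad x(t_k^+)=\kappa x(t_k).
\end{equation}
This system is certified by $\zeta(\tau)=e^\tau/p(\tau)$.

For a nonnegative solution started at $s$, the function $y:=x/p(\nu)$ is continuous on $(s,\infty)$, and we set $y(s):=y(s^+)$. It satisfies $\dot y\ge-2y$ and, for $t>s+h$,
$$\dot y(t)=-2y(t)+\rho(t-h)y(t-h),\qquad\rho(u):=\frac{p(\nu(u))}{p(\nu(u+h))}.$$
It follows that $y(t+h+l)\ge e^{-2l}y(t)\int_t^{t+l}\rho$ for all $t\ge s$ and $l\ge0$.

In any interval of length $8\eta$, each of the sets $\{\nu<\eta\}$ and $\{\nu(\cdot+h)<\eta\}$ has measure at most $2\eta$, and $\rho=1$ outside of them. If $u$ is an $\eta$-defect, then $\rho=\kappa$ on $u+(0,\eta/4]$ when $u\in\Lambda$, and on $u+[\eta/2,3\eta/4]$ when $u+h\in\Lambda$. We thus have, for $t\ge s$,
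\begin{subequations}
\begin{align}
y(t+l)&\ge e^{-2l}y(t),\label{eq:m1}\\
y(t+h+8\eta)&\ge\tfrac\eta4e^{-16\eta}y(t),\label{eq:m2}\\
y(t+h+R)&\ge\tfrac\eta4e^{-2R}\kappa^{\chi(t+T_*)}y(t).\label{eq:m3}
\end{align}
\end{subequations}

\emph{Selection of defects.} Assume that $P(h)>\delta$. Then there are paths $\pi$ of arbitrarily large length $\ell$ with $\M(\pi)\ge\delta\ell$. In the $i$-th row of such a path, choose a subset $Q_i$ of $\{\chi=1\}$ of measure $\min\{1,\int_{a_i}^{b_i}\chi\}$.

Define $S(t):=t-i(h+8\eta)$ on the $i$-th row. Along the path, $S$ grows at unit rate in each row and drops by $8\eta$ at each pass. Call $t$ a \emph{record time} if $S(t)$ equals the running maximum of $S$. This maximum grows at unit rate on the record times and is constant elsewhere. The record times therefore have measure at least $S(b_m)-S(a_0)=|\pi|-8\eta m$, and the other times of the path have measure at most $8\eta\ell$.

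Let $Q$ be the set of record times in $\bigcup_iQ_i$. By \eqref{eq:def} and the choice of $\eta$, we have $|Q|\ge\delta\ell/(2c)-O(1)$. We can thus pick $q_1<\ldots<q_N$ in $Q$ such that
$$|Q\cap(q_r,q_{r+1})|>R+1\ \textrm{ for all }r,\qquad N\ge\frac{\delta\ell}{2c(R+2)}-O(1).$$
Since $|Q_i|\le1$, these points lie in distinct rows $i_1<\ldots<i_N$. Since they are record times, $S(q_{r+1})-S(q_r)\ge R$.

\emph{Growth.} Start the system at $s=q_1-T_*$ from the initial function $1$. To go from $q_r-T_*$ to $q_{r+1}-T_*$, use \eqref{eq:m3} once, then \eqref{eq:m2} exactly $i_{r+1}-i_r-1$ times, and then \eqref{eq:m1} with $l=S(q_{r+1})-S(q_r)-R+8\eta\ge0$. Altogether, at most $m$ passes are used, and the time spent outside the delay line is $q_N-q_1-(i_N-i_1)h\le|\pi|$. Hence
$$y(q_N-T_*)\ge e^{-2|\pi|}(\eta/4)^m\kappa^{N-1}y(s).$$
Fix $\kappa$ such that
\begin{equation}\label{eq:kappa}
\frac{\delta\log\kappa}{2c(R+2)}>2+\log(4/\eta).
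\end{equation}
The amplification then tends to infinity with $\ell$, and the system is not UES.

\emph{Unboundedness.} Assume that $\limsup\frac1L\int_0^Ld_h>\delta$. By Lemma \ref{lem:def}, $\limsup\frac1L\int_0^L\chi\ge\delta/(2c)$. Take $s=0$ and integrate the logarithm of \eqref{eq:m3} over $[0,L]$ to get
$$\int_L^{L+h+R}\log y\ge\int_0^{h+R}\log y-\big(2R+\log(4/\eta)\big)L+\log\kappa\int_{T_*}^{L+T_*}\chi.$$
By \eqref{eq:kappa}, the right-hand side is unbounded above. Hence $y$ and $x$ are unbounded.\hfill$\blacksquare$

\subsection{The case of a fixed delay}

\begin{corollary}\label{cor:fixed}
Let $\Lambda$ and $h$ be given, and allow timer-dependent flows.
\begin{enumerate}[(a)]
\item Every certified system is UES if and only if $W(h)=0$.
\item The level of the test bounds the gain of every certified system if and only if $(\Lambda,h)$ is resonant. Otherwise, there are scalar systems that pass the test at a common level and have an arbitrarily large gain.
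\end{enumerate}
\end{corollary}
\begin{proof}
Statement (a) follows from Theorem \ref{th:main} and Lemma \ref{lem:PW}.

The sufficiency in (b) is the result of \cite{Briat}. Indeed, $\nu(t+h)=\nu(t)$ for a resonant pair, so that $\zeta(\nu(t))^Tx(t)+\int_{t-h}^t(\zeta^TG+\one^TH_c)(\nu(u))x(u)\,du$ satisfies the two dissipation inequalities in the proof of Theorem \ref{th:gain}.

If the pair is not resonant, then it has an $\eta$-defect $u$ for some small $\eta$. With this $\eta$, add to \eqref{eq:scalar} the input term $p(\nu(t))w_c(t)$ and the output $z_d(k)=x(t_k)$. For $b>1/(e^{\Tmin}-1)$, the function $\zeta(\tau)=be^\tau/p(\tau)$ shows that the system passes the test at the level $be^{T_*}$, whatever $\kappa$ is. Let $w_c$ be the indicator function of $[0,u+\eta]$. Then $y(t)\ge(1-e^{-2t})/2$ on this interval and, for any $t_j\ge u+h+\eta$,
$$z_d(j)=y(t_j)\ge e^{-2t_j}\int_u^{u+\eta}\rho(t)\,\frac{1-e^{-2t}}2\,dt.$$
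Since $\rho=\kappa$ on a fixed subinterval, this is unbounded as $\kappa\to\infty$.
\end{proof}

\subsection{Example}

The mean mismatch cannot replace $P(h)$ in Theorem \ref{th:main}(a). Let $\I=[3/4,5/4]$ and let $q\ge2$ be an integer. Start from the nonnegative integers and postpone every positive multiple of $q$ by $1/4$. For $h=q$ we have $W(h)=0$, and all certified systems are UES.

For $h=q-1$, the mismatch vanishes unless $t$ or $t+h$ lies in some interval $(iq,iq+1]$, so that $W(h)\le5/(2q)$. However, the intervals $[iq,iq+1]$, $i\ge1$, are the successive rows of a path, and $d_h=1$ on $(iq,iq+1/4)$. Thus $P(h)\ge1/8$. By Theorem \ref{th:main}(b), one certified scalar system fails to be UES for all $q$, although $W(h)\to0$ as $q\to\infty$.

\section{Aperiodic sequences of impulse times}\label{sec:aper}

A sequence whose dwell-times are not periodic is resonant for no delay, so the zero-delay results of \cite{Briat} never apply to it. We now show that such sequences can behave in opposite ways.

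\subsection{Quasi-periodic sequences}

\begin{theorem}\label{th:qp}
Let the impulse times be $t_k=kT+f(k\alpha)$, where $T>0$, $\alpha$ is irrational, and $f$ is $1$-periodic with finite one-sided limits at every point. For every certified system there is $\varepsilon>0$ such that the system is UES whenever
$$|h-qT|<\varepsilon\quad\textrm{and}\quad\|q\alpha\|_{\mathbb Z}<\varepsilon\quad\textrm{for some integer }q\ge1.$$
These delays form an open set with bounded gaps.
\end{theorem}
\begin{proof}
The integers $q$ with $\|q\alpha\|_{\mathbb Z}<\varepsilon$ have bounded gaps, since the rotation by $\alpha$ is minimal. By Theorem \ref{th:main}(a), it remains to show that $P(h)$ is uniformly small when $\varepsilon$ is small.

Fix $\eta$ as in Lemma \ref{lem:def} and $L\ge1$. The function $f$ is uniformly within $\eta/4$ of a step function, whose breakpoints form a finite set $Z\subset\mathbb R/\mathbb Z$ with $n_Z$ elements. Let $\varepsilon\le\eta/2$ and write $q\alpha\equiv\vartheta$ modulo $1$, where $0<|\vartheta|<\varepsilon$. Call $k$ \emph{bad} if the closed arc from $k\alpha$ to $k\alpha+\vartheta$ meets $Z$.

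If $k$ is not bad, then $|t_{k+q}-t_k-h|\le\eta$. Every $\eta$-defect is therefore equal to $t_k$ or $t_{k+q}-h$ for some bad $k$, or to $t_j-h$ for some $j<q$. The defects of the last kind are finite in number and add only a constant to \eqref{eq:def}, so we ignore them. The others lie within $1+\sup|f|$ of $kT$. Call a row of a path \emph{marked} if $[a_i-T_*,b_i]$ contains one of them.

We claim that, for $\varepsilon$ small enough, a path of length at most $L$ has at most $2n_Z$ marked rows. Each marked row $i$ provides a bad index $k_i$. This row lies in $a_0+ih+[0,L]$ and $i\le L$. Hence, for two marked rows $i<i'$,
$$k_{i'}-k_i=(i'-i)q+j\quad\textrm{with}\quad|j|\le N,$$
where $N\ge1$ depends only on $L,T,T_*$ and $f$. Require that $(L+1)\varepsilon<\min_{1\le j\le N}\|j\alpha\|_{\mathbb Z}$. If the arcs of $k_i$ and $k_{i'}$ contain the same point of $Z$, then
$$\|(i'-i)\vartheta+j\alpha\|_{\mathbb Z}\le|\vartheta|.$$
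This forces $j=0$, and then $i'-i=1$ because $0<L|\vartheta|<1/2$. Each point of $Z$ thus accounts for at most two marked rows, which proves the claim.

In an arbitrary path, every group of $2n_Z+1$ successive marked rows consequently spans a subpath of length larger than $L$. There are thus at most $(2n_Z+1)(\ell(\pi)/L+1)$ marked rows, and \eqref{eq:def} gives
$$P(h)\le C_0\eta+c(2n_Z+1)/L.$$
It suffices to choose $\eta$, then $L$, and then $\varepsilon$.
\end{proof}

\subsection{Sequences with a continuous spectral component}

Assume that the autocorrelation $\lim_{L\to\infty}\frac1L\int_0^L\nu(t+h)\nu(t)\,dt$ exists for every $h\ge0$. Its even extension is positive definite, and it is continuous because $\nu$ has uniformly bounded variation on intervals of unit length. By Bochner's theorem, it equals $\int\cos(\omega h)\,\mathcal S(d\omega)$ for a finite symmetric measure $\mathcal S\ge0$, the \emph{power spectrum} of the timer.

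\begin{theorem}\label{th:spec}
Let the timer of $\Lambda$ have the power spectrum $\mathcal S$.
\begin{enumerate}[(a)]
\item If $\mathcal S$ is not a pure point measure, then some certified scalar system with a timer-dependent flow has an unbounded solution for every $h$ in a set of density one.
\item If $\mathcal S$ has a nonzero absolutely continuous part, then for every $h_0>0$ some certified scalar system with a timer-dependent flow has an unbounded solution for every $h\ge h_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathcal S'$ be the continuous part of $\mathcal S$ in (a) and its absolutely continuous part in (b). Put $\varphi(h):=\int\cos(\omega h)\,\mathcal S'(d\omega)$, so that $\varphi(0)>0$. Since $d_h\le T_*$,
$$T_*\liminf_{L\to\infty}\frac1L\int_0^Ld_h\ge\lim_{L\to\infty}\frac1L\int_0^Ld_h^2=2\int(1-\cos\omega h)\,\mathcal S(d\omega)\ge2(\varphi(0)-\varphi(h)).$$
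For a finite measure without atoms, Wiener's lemma \cite{Katznelson} states that $\frac1H\int_0^H\varphi^2\to0$ as $H\to\infty$. In (a) we therefore have $\varphi(h)\le\varphi(0)/2$ on a set of density one. In (b), the function $\varphi(0)-\varphi(h)$ is continuous, is positive for $h>0$, and tends to $\varphi(0)$ by the Riemann--Lebesgue lemma. It is thus bounded away from zero on $[h_0,\infty)$. In both cases, Theorem \ref{th:main}(b) applies with one value of $\delta$ for all the delays concerned.
\end{proof}

\subsection{Example}

Let $a<b$ belong to $\I$. We compare three ways of arranging these two dwell-times.

\emph{Sturmian sequences.} For an irrational $\alpha\in(0,1)$, let $t_k=ka+(b-a)\lfloor k\alpha\rfloor$. Theorem \ref{th:qp} applies with $T=a+(b-a)\alpha$ and $f(u)=(b-a)(\lfloor u\rfloor-u)$. Every certified system is UES for an open set of delays with bounded gaps.

For the next two sequences, take signs $\varepsilon_j=\pm1$ with zero mean, and let $(T_{2j},T_{2j+1})$ be $(a,b)$ or $(b,a)$ according to $\varepsilon_j$. Then
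$$\nu(t)=\nu_0(t)+\sum_j\varepsilon_j\phi(t-j(a+b)),$$
where $\nu_0$ is $(a+b)$-periodic and $\phi\ne0$ is supported in $[0,a+b]$. Up to normalization, $\mathcal S$ is the sum of the pure point spectrum of $\nu_0$ and of the periodically extended spectral measure of $(\varepsilon_j)$ weighted by $|\hat\phi|^2$. This weight has only isolated zeros.

\emph{Thue--Morse signs.} Their spectral measure is singular continuous \cite{BaakeGrimm}. By Theorem \ref{th:spec}(a), some certified scalar system has unbounded solutions for a set of delays of density one.

\emph{Independent fair signs.} Their spectral measure is almost surely the Lebesgue measure. By Theorem \ref{th:spec}(b), for every $h_0>0$ some certified scalar system almost surely has unbounded solutions for all $h\ge h_0$.

\section{Conclusion and future works}

We have characterized the impulse sequences and delays for which the zero-delay test of \cite{Briat} is valid for all systems. Its resonance assumption cannot be weakened for the gain of systems with timer-dependent flows. It can be weakened in the three other cases, and no further than the conditions of Theorem \ref{th:gain}, Theorem \ref{th:stab} and Corollary \ref{cor:fixed}(a). The converse statements concern the test, and a particular system may remain stable when these conditions fail.

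Two questions are left open. Theorem \ref{th:spec} shows that a power spectrum, when it exists, must be pure point if every certified system is to be stable for a set of delays of positive upper density. We have proved the converse only for the sequences of Theorem \ref{th:qp}. The extension to switched systems, where the mode must be matched along with the timer, also remains to be carried out.

\end{document}
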